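# A Short Proof of the Passive-Aggressive Loss Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the four relative bounds of Crammer, Dekel, Keshet, Shalev-Shwartz and Singer (2006) for the online algorithms PA, PA-I and PA-II, with the original hypotheses and constants. The proof keeps track of the *slack*, the loss that remains on an example after the update. Factoring a difference of two squares gives one inequality, from which all four bounds are read off. The same inequality covers regression, uniclass and multiclass prediction. It also shows that the closed-form updates solve the optimization problems that define them. No Lagrangian, dual problem or optimality condition is used.

## 1. Introduction

This paper revisits the analysis of the Passive-Aggressive (PA) algorithms of Crammer et al. (2006). These algorithms learn a linear classifier from a stream of examples. Whenever the margin on the current example falls short of one, the basic algorithm makes the smallest change that raises it to one. The variants PA-I and PA-II may stop earlier, which protects them against noise. The main result of Crammer et al., their Theorems 2–5, bounds the cumulative squared loss or the number of mistakes in terms of the loss of an arbitrary fixed competitor.

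Our proof looks at both ends of an update. The step brings the learner closer to the competitor exactly when the competitor has a larger margin than the midpoint of the step. The loss at the midpoint is the average of the loss before the update and the loss after it, which we call the slack. Once progress is written in these terms, the norm of the instance drops out, and each variant enters through a linear condition on its step size and slack.

The ingredients have a long history. Squared distance to a competitor serves as a measure of progress in Agmon (1954) and Cesa-Bianchi et al. (1996), and the separable bound for PA is due to Herbster (2001). Balancing the errors before and after an update is the idea behind the energy conservation arguments of adaptive filtering (Sayed et al., 2003), and we borrow it from there. The loss after the update also appears in the analysis of implicit updates (Kulis and Bartlett, 2010; Campolongo and Orabona, 2020; Chen and Orabona, 2023). Gower et al. (2022) compute the slack of PA-type updates and extend the PA-II bound to nonlinear convex models. Shalev-Shwartz and Singer (2007) analyze aggressive updates by duality, and Orabona et al. (2015) sharpen the PA-I bound using Fenchel conjugates.

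The closest argument is the original one, which is already elementary. We use the same measure of progress, and our lemma, summed over the rounds, is algebraically equivalent to Lemma 1 of Crammer et al. We claim no new bound and no new principle. The contribution is a form of that inequality which takes one line to prove and makes most of the subsequent work unnecessary.

Sec. 2 defines the algorithms. Sec. 3 contains the proof and compares it with the alternatives. Sec. 4 treats the other prediction problems, Sec. 5 concludes, and Appendix A shows that the updates are optimal.

## 2. Problem Setting

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ be examples in $\mathbb R^n\times\{-1,+1\}$, and put $\mathbf z_t=y_t\mathbf x_t$. On round $t$, a vector $\mathbf w$ has *margin* $\mathbf w\cdot\mathbf z_t$ and *hinge loss* $\max\{0,1-\mathbf w\cdot\mathbf z_t\}$. We write $\ell_t$ for the loss of the learner's vector $\mathbf w_t$, and $\ell_t^\star$ for the loss of a competitor $\mathbf u\in\mathbb R^n$. The learner predicts $\operatorname{sign}(\mathbf w_t\cdot\mathbf x_t)$, so a mistake implies $\ell_t\ge1$.

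All three algorithms start from $\mathbf w_1=\mathbf 0$ and set $\mathbf w_{t+1}=\mathbf w_t+\tau_t\mathbf z_t$. Given a parameter $C>0$, the step sizes are

$$
\tau_t=\frac{\ell_t}{\|\mathbf z_t\|^2}\ \ \text{(PA)},\qquad
\tau_t=\min\Big\{C,\frac{\ell_t}{\|\mathbf z_t\|^2}\Big\}\ \ \text{(PA-I)},\qquad
\tau_t=\frac{\ell_t}{\|\mathbf z_t\|^2+\frac1{2C}}\ \ \text{(PA-II)}. \tag{1}
$$

If $\mathbf z_t=\mathbf 0$, then PA-I takes $\tau_t=C$. For PA this case is excluded, as it is by the hypotheses of both PA bounds below.

Define the *slack* by $\xi_t=\ell_t-\tau_t\|\mathbf z_t\|^2$. Eq. (1) gives

$$
\xi_t=0\ \ \text{(PA)},\qquad\quad
\xi_t\ge0,\ \ \tau_t\le C\ \ \text{(PA-I)},\qquad\quad
\tau_t=2C\xi_t\ \ \text{(PA-II)}. \tag{2}
$$

## 3. Analysis

We first bound the progress made on a single round.

**Lemma 1** *For each of the three algorithms, every round $t$ and every $\mathbf u\in\mathbb R^n$,*

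$$
\|\mathbf u-\mathbf w_t\|^2-\|\mathbf u-\mathbf w_{t+1}\|^2\ \ge\ \tau_t(\ell_t+\xi_t-2\ell_t^\star).
$$

**Proof** If $\ell_t=0$, both sides vanish. Otherwise $\mathbf w_t$ has margin $1-\ell_t$, $\mathbf w_{t+1}$ has margin $1-\xi_t$, and $\mathbf u$ has margin at least $1-\ell_t^\star$. The difference of squares on the left factors as

$$
\tau_t\,\mathbf z_t\cdot(2\mathbf u-\mathbf w_t-\mathbf w_{t+1})\ \ge\ \tau_t(\ell_t+\xi_t-2\ell_t^\star). \qquad\blacksquare
$$

Parts (a)–(d) of the next theorem are Theorems 2–5 of Crammer et al. (2006), in that order.

**Theorem 2** *Suppose that $\|\mathbf x_t\|\le R$ for all $t$, and let $\mathbf u\in\mathbb R^n$ be arbitrary.*

*(a) If $\ell_t^\star=0$ for all $t$, then PA satisfies*
$$\sum_t\ell_t^2\le R^2\|\mathbf u\|^2 .$$

*(b) If $\|\mathbf x_t\|=1$ for all $t$, then PA satisfies*
$$\sum_t\ell_t^2\le\Big(\|\mathbf u\|+2\sqrt{\textstyle\sum_t(\ell_t^\star)^2}\Big)^2 .$$

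*(c) The number $M$ of mistakes made by PA-I satisfies*
$$M\le\max\{R^2,1/C\}\Big(\|\mathbf u\|^2+2C\sum_t\ell_t^\star\Big).$$

*(d) PA-II satisfies*
$$\sum_t\ell_t^2\le\Big(R^2+\frac1{2C}\Big)\Big(\|\mathbf u\|^2+2C\sum_t(\ell_t^\star)^2\Big).$$

**Proof** Sum Lemma 1 over $t$. The left side telescopes to at most $\|\mathbf u\|^2$, so

$$
\sum_t\tau_t\ell_t\ \le\ \|\mathbf u\|^2+\sum_t\tau_t(2\ell_t^\star-\xi_t). \tag{3}
$$

By Eq. (1) and Eq. (2), the two summands are as follows.

$$
\begin{array}{c|l|l}
 & \tau_t\ell_t & \tau_t(2\ell_t^\star-\xi_t)\\ \hline
\text{(a)} & \ge \ell_t^2/R^2 & =0\\
\text{(b)} & =\ell_t^2 & =2\ell_t\ell_t^\star\\
\text{(c)} & \ge\min\{C,1/R^2\}\,\mathbf 1[\ell_t\ge1] & \le 2C\ell_t^\star\\
\text{(d)} & \ge \ell_t^2\big/\big(R^2+\tfrac1{2C}\big) & =2C(2\xi_t\ell_t^\star-\xi_t^2)\le 2C(\ell_t^\star)^2
\end{array}
$$

In cases (a), (c) and (d), Eq. (3) is now the claim. In case (b) it reads $\|\boldsymbol\ell-\boldsymbol\ell^\star\|^2\le\|\mathbf u\|^2+\|\boldsymbol\ell^\star\|^2$ for the loss vectors $\boldsymbol\ell,\boldsymbol\ell^\star\in\mathbb R^T$. Hence $\|\boldsymbol\ell\|\le\|\boldsymbol\ell-\boldsymbol\ell^\star\|+\|\boldsymbol\ell^\star\|\le\|\mathbf u\|+2\|\boldsymbol\ell^\star\|$. $\blacksquare$

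This completes the proof of the main result. It uses only inner products, so it holds with any Mercer kernel.

**Comparison with other proofs** Crammer et al. follow their lemma with a separate argument for each bound. Rows (a) and (c) above are their estimates. For (b), they apply Cauchy–Schwarz, find the larger root of a quadratic and then estimate that root. Here one triangle inequality suffices. For (d), they introduce a parameter $\alpha$, subtract an auxiliary square $(\alpha\tau_t-\ell_t^\star/\alpha)^2$ from each summand, expand and regroup. Their square equals $2C(\xi_t-\ell_t^\star)^2$, so in terms of the slack the whole calculation is the inequality $2ab-a^2\le b^2$ in row (d).

The other routes we know of each need a preliminary construction or theorem.

- *Adding coordinates* (Klasner and Simon, 1995; Freund and Schapire, 1999) reduces PA-II to PA in dimension $n+T$, as Crammer et al. observe. One must extend the instances and the competitor and check that the two runs agree. This derives (d) from (a) and leaves (b) and (c) to other arguments.
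- *Duality* (Shalev-Shwartz and Singer, 2007; Orabona et al., 2015) requires weak duality or the Fenchel–Young inequality. One must then still compute the change of a squared norm on each round, which is all that Lemma 1 does.
- *Implicit updates* can be analyzed with the three-point inequality for proximal steps (Chen and Teboulle, 1993). One must prove that inequality, show that Eq. (1) is a proximal step, and estimate the optimal value for each variant. For PA the inequality is vacuous when $\ell_t^\star>0$, so (b) needs a further argument. Appendix A obtains the three-point inequality for these updates as a consequence of Lemma 1.

Crammer et al. note that (c), with $C=1/R^2$, can be up to twice the Perceptron bound of Gentile (2003). Orabona et al. (2015) later gave a PA-I bound that is never worse than the Perceptron's. Lemma 1 is enough to remove the factor of two. We tune a scale factor in hindsight, a standard device in analyses of the Perceptron (see Shalev-Shwartz, 2012).

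**Corollary 3** *If $\|\mathbf x_t\|\le R$ for all $t$ and $C=1/R^2$, then for every $\mathbf u$ the number of mistakes of PA-I satisfies $M\le\sum_t\ell_t^\star+R\|\mathbf u\|\sqrt M$.*

**Proof** The claim is immediate if $\mathbf u=\mathbf 0$ or $\sqrt M\le R\|\mathbf u\|$. Otherwise let $a=\sqrt M/(R\|\mathbf u\|)>1$. The proof of Lemma 1 uses $\ell_t^\star$ only through the lower bound on the competitor's margin, and $a\mathbf u$ has margin at least $a(1-\ell_t^\star)$. Thus Eq. (3) holds with $a\mathbf u$ in place of $\mathbf u$ and $a\ell_t^\star-(a-1)$ in place of $\ell_t^\star$. With Eq. (2), this gives

$$
\sum_t\tau_t(\ell_t+2a-2)\ \le\ a^2\|\mathbf u\|^2+2aC\sum_t\ell_t^\star\ =\ CM+2aC\sum_t\ell_t^\star .
$$

Every term on the left is nonnegative. On a mistake $\ell_t\ge1$ and $\tau_t=C$, so the left side is at least $(2a-1)CM$. Rearranging gives $M\le\sum_t\ell_t^\star+M/a$. $\blacksquare$

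Solving for $M$ gives Gentile's bound in the form quoted by Crammer et al.

## 4. Other Prediction Problems

Crammer et al. prove their lemma again for regression, for uniclass prediction and for cost-sensitive classification (their Lemmas 6, 7 and 9). One observation replaces these three proofs: the target margin $1$ cancels in Lemma 1.

Specifically, set $\tau_t=\xi_t=0$ when $\ell_t=0$. On the other rounds, suppose that the algorithm moves along a vector $\mathbf z_t$ with a step size from Eq. (1), and that some number $b_t$ satisfies

$$
\ell_t=b_t-\mathbf w_t\cdot\mathbf z_t,\qquad \ell_t^\star\ge b_t-\mathbf u\cdot\mathbf z_t. \tag{4}
$$

Then the proof of Lemma 1 applies with $b_t$ in place of $1$. Thm. 2 follows for nonnegative losses, with the norm hypotheses placed on $\mathbf z_t$ and with $M$ counting the rounds on which $\ell_t\ge1$. It remains to exhibit $\mathbf z_t$ and $b_t$.

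**Regression** The loss is $\max\{0,|y_t-\mathbf w\cdot\mathbf x_t|-\varepsilon\}$. With $\sigma_t=\operatorname{sign}(y_t-\mathbf w_t\cdot\mathbf x_t)$, take $\mathbf z_t=\sigma_t\mathbf x_t$ and $b_t=\sigma_ty_t-\varepsilon$. Eq. (4) holds because $|v|\ge\sigma_tv$, with equality at $v=y_t-\mathbf w_t\cdot\mathbf x_t$.

**Uniclass prediction** The loss is $\max\{0,\|\mathbf y_t-\mathbf w\|-\varepsilon\}$. Let $\mathbf z_t$ be the unit vector along $\mathbf y_t-\mathbf w_t$, and take $b_t=\mathbf y_t\cdot\mathbf z_t-\varepsilon$. Eq. (4) holds because $\|\mathbf v\|\ge\mathbf v\cdot\mathbf z_t$, with equality at $\mathbf v=\mathbf y_t-\mathbf w_t$.

**Multiclass problems** Given a feature map $\Phi$, the loss is the largest hinge loss on a vector $\Phi(\mathbf x_t,r)-\Phi(\mathbf x_t,s)$, where $r$ is a relevant label and $s$ an irrelevant one. Let $\mathbf z_t$ attain this maximum for $\mathbf w_t$, and take $b_t=1$.

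**Cost-sensitive and structured prediction** Let $\rho\ge0$ be a cost with $\rho(y,y)=0$. The competitor's loss is

$$
\ell_t^\star=\max_r\Big(\sqrt{\rho(y_t,r)}-\mathbf u\cdot\big(\Phi(\mathbf x_t,y_t)-\Phi(\mathbf x_t,r)\big)\Big).
$$

The learner predicts a label $\hat y_t$ maximizing $\mathbf w_t\cdot\Phi(\mathbf x_t,r)$. It updates with a label $q_t$, which is either $\hat y_t$ or a maximizer of the displayed expression at $\mathbf u=\mathbf w_t$. Take $\mathbf z_t=\Phi(\mathbf x_t,y_t)-\Phi(\mathbf x_t,q_t)$ and $b_t=\sqrt{\rho(y_t,q_t)}$. The equality in Eq. (4) is the definition of the learner's loss, and the inequality follows by choosing $r=q_t$.

For either choice of $q_t$ we have $\ell_t\ge\sqrt{\rho_t}$, where $\rho_t=\rho(y_t,\hat y_t)$. If $\|\mathbf z_t\|\le1$ and $\sqrt{\rho_t}\le C$ for all $t$, then PA-I also has $\tau_t\ge\sqrt{\rho_t}$. Eq. (3) then gives $\sum_t\rho_t\le\|\mathbf u\|^2+2C\sum_t\ell_t^\star$, which is Theorem 10 of Crammer et al.

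## 5. Discussion

One factorization accounts for the four PA bounds, their analogues in the other prediction problems, and the optimality of the updates. The argument depends on the norm being Euclidean and on the update addressing one linear constraint at a time. For other regularizers, or for updates that enforce several constraints at once, the dual and implicit analyses remain the more general tools.

## Appendix A. Optimality of the Updates

Crammer et al. introduce the three updates as solutions of optimization problems, and derive Eq. (1) from the Karush–Kuhn–Tucker conditions. After eliminating their slack variable, the problem on round $t$ is to minimize

$$
F_t(\mathbf u)=\tfrac12\|\mathbf u-\mathbf w_t\|^2+P(\ell_t^\star),
$$

where $\ell_t^\star$ is the loss of $\mathbf u$, as before. For PA-I, $P(s)=Cs$, and for PA-II, $P(s)=Cs^2$. For PA, $P(0)=0$ and $P(s)=\infty$ when $s>0$. The next proposition shows that Thm. 2 holds under this definition of the algorithms as well.

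**Proposition 4** *The vector $\mathbf w_{t+1}$ given by Eq. (1) satisfies $F_t(\mathbf u)\ge F_t(\mathbf w_{t+1})+\frac12\|\mathbf u-\mathbf w_{t+1}\|^2$ for all $\mathbf u$. In particular, it is the unique minimizer of $F_t$.*

**Proof** Substituting $\tau_t\ell_t=\|\mathbf w_{t+1}-\mathbf w_t\|^2+\tau_t\xi_t$ in Lemma 1 gives

$$
\tfrac12\|\mathbf u-\mathbf w_t\|^2+\tau_t(\ell_t^\star-\xi_t)\ \ge\ \tfrac12\|\mathbf w_{t+1}-\mathbf w_t\|^2+\tfrac12\|\mathbf u-\mathbf w_{t+1}\|^2 .
$$

The loss of $\mathbf w_{t+1}$ on round $t$ is $\xi_t$, since either $\ell_t=0$ or its margin is $1-\xi_t\le1$. It therefore suffices to check that $\tau_t(\ell_t^\star-\xi_t)\le P(\ell_t^\star)-P(\xi_t)$. For PA this holds because $\xi_t=0$. For PA-I it holds because either $\tau_t=C$, or $\tau_t<C$ and $\xi_t=0$. For PA-II the right side exceeds the left by $C(\ell_t^\star-\xi_t)^2$. $\blacksquare$

The same proof covers regression and uniclass prediction, where $\xi_t$ is again the loss of $\mathbf w_{t+1}$. Indeed, when $\ell_t>0$ the new residuals are $y_t-\mathbf w_{t+1}\cdot\mathbf x_t=(\varepsilon+\xi_t)\sigma_t$ and $\mathbf y_t-\mathbf w_{t+1}=(\varepsilon+\xi_t)\mathbf z_t$, respectively.
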